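\documentclass{article}
\usepackage{times,amsmath,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{mechanism}{Mechanism}
\newcommand{\Mn}{M$^{\natural}$}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\Ev}{\mathit{Ev}}

\title{Multi-Stage Generalized Deferred Acceptance Revisited:
Short Proofs of Strategyproofness, Weak Nonwastefulness,
and ML-Fairness under Hereditary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many matching markets have hereditary constraints: lowering the number of
students at a college never destroys feasibility. For such markets, Kimura,
Liu, Sun, Yahiro, and Yokoo introduced the Multi-Stage Generalized Deferred
Acceptance mechanism (MS-GDA) and showed that it is feasible, strategyproof,
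weakly nonwasteful, and fair relative to a master-list. We give a short,
self-contained proof of this result under the same assumptions, namely strict
preferences, fixed contract weights, and stage sizes that do not depend on the
reports of students still to be processed. The proof rests on one observation:
at the end of a round in which a student is rejected, she holds no contract.
It needs neither stability, nor student-optimality, nor the rural hospitals
theorem, and it also yields weak group strategyproofness. Kimura et al.\ further
state that the outcome is on a Pareto frontier of envy and welfare. We prove
this within each stage, and show by a four-student example that it is false
for the market as a whole.
\end{abstract}

\section{Introduction}

Two-sided matching theory began with markets in which each college has only a
capacity \citep{GS62}. Applications have since led to regional quotas and other
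distributional constraints, and to general classes that contain them. When the
feasible vectors of enrollments form a hereditary \Mn-convex set, the
Generalized Deferred Acceptance mechanism (GDA) is strategyproof and fair
\citep{KTY18}. When they are only hereditary, strategyproofness, fairness, and
weak nonwastefulness are incompatible \citep{Cho22}. One response is to give up
fairness \citep{Goto17}; another is to relax fairness and nonwastefulness by
degrees \citep{WSKY26}. \citet{KLSYY23} propose Multi-Stage GDA (MS-GDA), which
takes students in batches from a master-list (ML) and runs GDA on each batch.
Their main result is that, for any hereditary constraints, MS-GDA is feasible,
strategyproof, weakly nonwasteful, and ML-fair (their Theorems 5--8).%
\footnote{All references to this work concern its arXiv version. We have not
examined the 2025 version cited by \citet{WSKY26}.}

Their proof, the only one we know of, has two substantial parts. First,
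strategyproofness of GDA is imported from \citet{KTY18}, who obtain it from
\citet{HM05}. That route goes through stable matchings, the student-optimal
one among them, and the rural hospitals theorem. Second, weak nonwastefulness
and ML-fairness must be established for the true constraints, although a stage
with $d$ students works with constraints truncated at size $d$. For this
purpose, Kimura et al.\ introduce a second version of GDA, prove it equivalent
to the first by means of dummy colleges and student-optimality, and trace an
exchange argument backward along a chain of rejections (their Lemmas 3--6).

We replace each part by an inspection of a single round of GDA. After the last
round with a rejection, fewer than $d$ contracts are held, so the truncation
plays no role (Lemma~\ref{lem:last}). Similarly, suppose that some students gain
from a manipulation, and stop the truthful run when the last of their new
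contracts is rejected. They then hold fewer contracts than they get by
manipulating, and splicing the two assignments gives a feasible set that is too
large (Lemma~\ref{lem:splice}). Beyond this we need only basic properties of the
greedy algorithm, which we also prove.

Let us distinguish what is borrowed. Lemmas~\ref{lem:augment}
and~\ref{lem:greedy} are known
\citep{Edmonds71,MS99,Fleiner01,KTY18,KLSYY23}. The incentive properties of
deferred acceptance are due to \citet{DF81} and \citet{Roth82}, and their
extensions to contracts to \citet{HM05} and \citet{HK09}; \citet{GHT22} give
another approach, through menus. The closest antecedent of
Lemma~\ref{lem:splice} is the proof of the blocking lemma in \citet{GS85}, from
which we take the idea of considering all better-off agents and a last event
involving them (see \citet{MMNO10} for a many-to-one blocking lemma). That proof
distinguishes two cases and constructs a blocking pair. We use one count
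instead, which we have not seen elsewhere. A tentative matching of size $d-1$
also appears in Lemma~6 of Kimura et al.; our point is that the ordinary run of
GDA already supplies a suitable one.

The same lemmas give the remaining theorems of Kimura et al., with one
exception. Their Theorem~9 states that the outcome of MS-GDA is on the Pareto
frontier of generalized justified envy and welfare. This is false as stated. We
give a counterexample and prove the statement stage by stage
(Theorem~\ref{thm:frontier}).

\section{Model}

We use the model of \citet{KLSYY23}. A market consists of the following.
\begin{itemize}
\item A set $S$ of $n$ students, a set $C=\{c_1,\dots,c_m\}$ of colleges, and a
set $X\subseteq S\times C$ of contracts. For $B\subseteq X$, we write $B_s$,
$B_c$, and $B_T$ for the contracts in $B$ of student $s$, of college $c$, and of
the students in $T\subseteq S$.
\item For each student $s$, a strict order $\succ_s$ on $X_s\cup\{\emptyset\}$.
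A contract $x\in X_s$ is \emph{acceptable} if $x\succ_s\emptyset$.
\item Fixed, distinct, positive weights $w(x)$ for $x\in X$. College $c$ prefers
$s$ to $s'$ exactly when $w((s,c))>w((s',c))$.
\item A family $F\subseteq\mathbf{Z}_+^m$. Any set $B\subseteq X$ is called
\emph{feasible} if the vector $\nu(B)=(|B_{c_1}|,\dots,|B_{c_m}|)$ is in $F$.
\end{itemize}
A \emph{matching} is a set of acceptable contracts with at most one per student.
We identify a singleton with its element, and write $B+x$ and $B-x$ for adding
and deleting a contract. Let $B_{>x}=\{y\in B\mid w(y)>w(x)\}$. Let $e_i$ be the
$i$-th unit vector, $e_0$ the zero vector, $|\nu|=\sum_i\nu_i$, and
$F^d=\{\nu\in F\mid |\nu|\le d\}$.

\begin{definition}[heredity and \Mn-convexity]
A family $G\subseteq\mathbf{Z}_+^m$ is \emph{hereditary} if it contains $e_0$
and is closed downward in $\mathbf{Z}_+^m$. It is \emph{\Mn-convex} if, whenever
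$\mu,\nu\in G$ and $\mu_i>\nu_i$, there is $j$, with $j=0$ or $\mu_j<\nu_j$,
such that $\mu-e_i+e_j$ and $\nu+e_i-e_j$ are both in $G$.
\end{definition}

We always assume that $F$ is hereditary. Next come the properties of interest.
A \emph{master-list} is a fixed ordering of the students.

\begin{definition}[weak nonwastefulness]
A matching $Y$ is \emph{weakly nonwasteful} if $Y+x$ is infeasible for every
student $s$ and every contract $x\succ_s Y_s$.
\end{definition}

\begin{definition}[envy and ML-fairness]
In a feasible matching $Y$, student $s$ has \emph{generalized justified envy}
toward $s'$ (possibly $s'=s$) if there are contracts $x\succ_s Y_s$ and
$y\in Y_{s'}$ such that $w(x)>w(y)$ and $Y-y+x$ is feasible. Let $\Ev(Y)$ be the
set of such pairs $(s,s')$. \emph{Justified envy} is the case in which $x$ and
$y$ involve the same college; feasibility of $Y-y+x$ is then automatic. We call
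$Y$ \emph{ML-fair} if each student has justified envy only toward students who
precede her in the master-list.
\end{definition}

\begin{definition}[Pareto frontier]
A matching $Y'$ \emph{weakly dominates} $Y$ if $Y'_s\succeq_s Y_s$ for all $s$,
strictly for some $s$. A feasible matching $Y$ is \emph{on the Pareto frontier}
if no feasible matching $Y'$ with $\Ev(Y')\subseteq\Ev(Y)$ weakly dominates it.
\end{definition}

\begin{definition}[strategyproofness]
A mechanism is \emph{weakly group strategyproof} if, at no preference profile,
a nonempty coalition of students can change its reports so that all its members
strictly gain. \emph{Strategyproofness} is the same requirement for coalitions
of size one.
\end{definition}

The following market will serve both as an illustration and as our
counterexample.

\begin{example}\label{ex}
There are four students, four colleges, and two overlapping regional quotas:
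\[
F=\{\nu\in\mathbf{Z}_+^4\mid \nu_1+\nu_2+\nu_3\le1,\ \nu_3+\nu_4\le2\}.
\]
There are five contracts, all acceptable, and $s_1$ prefers $c_1$ to $c_2$:
\[
\begin{array}{c|ccccc}
x&(s_1,c_1)&(s_2,c_3)&(s_1,c_2)&(s_3,c_4)&(s_4,c_4)\\ \hline
w(x)&1&2&3&4&5
\end{array}
\]
The master-list is $(s_1,s_2,s_3,s_4)$. The family $F^2$ is given by the nested
quotas $\nu_1+\nu_2+\nu_3\le1$ and $|\nu|\le2$, and is \Mn-convex.%
\footnote{Let $\mu,\nu\in F^2$ and $\mu_i>\nu_i$. If $\nu+e_i\in F^2$, take
$j=0$. Otherwise, if $\nu=2e_4$, take $j=4$. In the remaining case take the
$j\le3$ with $\nu_j=1$; here $i=4$ forces $\nu=e_j+e_4$ and $\mu=2e_4$.}
For $d\ge3$, the family $F^d=F$ is not: the exchange fails for $\mu=e_1+2e_4$,
$\nu=e_3+e_4$, and $i=4$.
\end{example}

\section{Generalized Deferred Acceptance (GDA)}\label{sec:gda}

This section treats what will be a single stage of MS-GDA. Throughout it, we
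make the following assumption.
\begin{quote}
(A)\quad There are at most $d$ students, $F$ is hereditary, and $G$ is an
\Mn-convex family equal to either $F^d$ or $F$.
\end{quote}
Call $B\subseteq X$ \emph{independent} if $\nu(B)\in G$. Feasibility still
refers to $F$. For sets of at most $d$ contracts, and in particular for
matchings, the two notions agree.

\subsection{Choice Function and Mechanism}

We first check that the independent sets form a matroid.

\begin{lemma}\label{lem:augment}
If $I$ and $J$ are independent and $|I|\le|J|$, then $I$ can be extended by
contracts of $J$ to an independent set of size $|J|$.
\end{lemma}
\begin{proof}
It suffices to add one contract when $|I|<|J|$. Put $\mu=\nu(J)$ and
$\nu=\nu(I)$, and apply \Mn-convexity at some $i$ with $\mu_i>\nu_i$. If
$j\ne0$, replace $\mu$ by $\mu-e_i+e_j$ and repeat. This preserves $|\mu|$,
brings $\mu$ closer to $\nu$, and creates no new coordinate at which $\mu$
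exceeds $\nu$. Eventually $j=0$, so $\nu+e_i\in G$ for some $i$ with
$|J_{c_i}|>|I_{c_i}|$. Add a contract of $J_{c_i}\setminus I$.
\end{proof}

\begin{definition}[colleges' choice function]
Scan $B\subseteq X$ from heaviest to lightest, keeping a contract if it forms an
independent set with those already kept. The resulting set is $\Ch(B)$.%
\footnote{Kimura et al.\ give both this description and an equivalent one, as
the independent subset of maximum weight. We use only the former.}
\end{definition}

Thus $\Ch(B)_{>x}=\Ch(B_{>x})$, and $x\in B$ is kept exactly when
$\Ch(B)_{>x}+x$ is independent.

\begin{mechanism}[GDA]
In round $t=1,2,\dots$, every student offers her best acceptable contract not
yet rejected, if she has one. Of the set $O^t$ of these offers, the colleges hold
$Z^t=\Ch(O^t)$ and reject the rest. At the first round without a rejection,
output $O^t$.
\end{mechanism}

No contract is rejected twice, so GDA stops within $|X|+1$ rounds, and its
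output $Y$ is a feasible matching. Held contracts are offered again, so
$Z^t\subseteq O^{t+1}$. Let $A^t=O^1\cup\dots\cup O^t$, and let $A$ be the set
of all offers in the run. Since each student goes down her list,
\begin{equation}\label{eq:offers}
A_s=\{x\in X_s\mid x\succeq_s Y_s\},
\end{equation}
and every contract $x\succ_s Y_s$ is rejected in some round.

\begin{lemma}\label{lem:greedy}
For all $W\subseteq B\subseteq X$ and every round $t$:
\begin{itemize}
\item[(a)] $\Ch(B)$ is an independent subset of $B$ of maximum size;
\item[(b)] $\Ch(B)\cap W\subseteq\Ch(W)$;
\item[(c)] $Z^t=\Ch(A^t)$, and in particular $Y=\Ch(A)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By heredity no skipped contract can be added to $\Ch(B)$. Apply
Lemma~\ref{lem:augment}.

(b) Let $x\in\Ch(B)\cap W$, $I=\Ch(W_{>x})$, and $J=\Ch(B_{>x})$. Then $J+x$ is
independent, and $|I|\le|J|$ by (a). Extend $I$ by contracts of $J+x$ to an
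independent set of size $|J|+1$. By (a), this set does not fit in $B_{>x}$, so
it contains $x$. Hence $I+x$ is independent, and $x\in\Ch(W)$.

(c) For $t=1$ we have $A^1=O^1$. For $t>1$ we have
$A^t\setminus O^t\subseteq A^{t-1}\setminus Z^{t-1}$. By induction and (b), the
scan of $A^t$ skips all these contracts, so it keeps the same set as the scan of
$O^t$.
\end{proof}

\subsection{Properties of GDA}

The next two lemmas are the core of the paper. The first deals with the
truncation: its conclusion concerns $F$, which need not be \Mn-convex.

\begin{lemma}\label{lem:last}
For every student $s$ and contract $x\succ_s Y_s$, the set $Y_{>x}+x$ is
infeasible.
\end{lemma}
\begin{proof}
Since $x$ is rejected, there is a last round $t$ with a rejection. Then
$|Z^t|<d$, $Z^t\subseteq O^{t+1}=Y$, and $x\in A^t\setminus Z^t$. By
Lemma~\ref{lem:greedy}(c), the set $Z^t_{>x}+x$ is not independent. It has at
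most $d$ elements, so it is infeasible, and so is its superset $Y_{>x}+x$.
\end{proof}

The second compares $Y$ with the colleges' choice from another set of offers.

\begin{lemma}\label{lem:splice}
Let $B\subseteq X$ be such that $Y'=\Ch(B)$ has at most one contract per
student, and let $T=\{s\mid Y'_s\succ_s Y_s\}$. If $A_s\subseteq B$ for every
$s\notin T$, then $T$ is empty.
\end{lemma}
\begin{proof}
Suppose not. The set $Y'_T$ consists of $|T|$ contracts, all rejected in the run
that produces $Y$. Let $t$ be the last round in which one of them is rejected,
and put
\[
W=Y'_T\cup Z^t_{S\setminus T}.
\]
A student of $T$ has just been rejected and holds nothing in $Z^t$, so
$|W|>|Z^t|$. Now $W\subseteq B$ by hypothesis, and $W\subseteq A^t$ by the
choice of $t$. Each contract of $W$ lies in $\Ch(B)$ or in $Z^t=\Ch(A^t)$, hence
in $\Ch(W)$ by Lemma~\ref{lem:greedy}(b). Thus $W$ is an independent subset of
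$A^t$ larger than $\Ch(A^t)$, contrary to Lemma~\ref{lem:greedy}(a).
\end{proof}

\begin{theorem}\label{thm:gda-sp}
Under (A), GDA is weakly group strategyproof.
\end{theorem}
\begin{proof}
Let $Y$ be the truthful outcome. Suppose a nonempty coalition changes its
reports and all its members gain. Let $B$ be the set of offers in the new run,
whose outcome is $Y'=\Ch(B)$. A student $s$ who does not gain is truthful in
both runs and has $Y_s\succeq_s Y'_s$, so $A_s\subseteq B$ by
\eqref{eq:offers}. By Lemma~\ref{lem:splice} nobody gains, a contradiction.
\end{proof}

With $G=F$, the next statement gives Theorems 1--3 of Kimura et al. It is not
needed for the main result.

\begin{theorem}\label{thm:gda-pf}
Under (A), the outcome $Y$ of GDA is weakly nonwasteful and has
$\Ev(Y)=\emptyset$. Every feasible matching $Y'$ that weakly dominates $Y$ has
$\Ev(Y')\ne\emptyset$. Hence $Y$ is on the Pareto frontier.
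\end{theorem}
\begin{proof}
The first sentence follows from Lemma~\ref{lem:last}, because $Y_{>x}+x$ is
contained in $Y+x$, and in $Y-y+x$ whenever $w(y)<w(x)$.

Given $Y'$, let $B=\bigcup_s\{x\in X_s\mid x\succeq_s Y'_s\}$. Then
$Y'\subseteq B\subseteq A$, and $B_s=A_s$ for every $s$ who does not gain. So
$\Ch(B)\ne Y'$ by Lemma~\ref{lem:splice}. Let $x$ be the heaviest contract in
exactly one of these two independent sets, and let $I=Y'_{>x}=\Ch(B)_{>x}$. Then
$I+x$ is independent, so the scan of $B$ keeps $x$. Thus $x\in B\setminus Y'$,
which means that its student prefers $x$ to her assignment in $Y'$.

By Lemma~\ref{lem:greedy} and domination, $|I+x|\le|Y|\le|Y'|$. Hence
Lemma~\ref{lem:augment} extends $I+x$ to an independent set $Y'-y+x$ with
$y\in Y'\setminus I$. This set is feasible and $w(y)<w(x)$, so
$\Ev(Y')\ne\emptyset$.
\end{proof}

\section{Multi-Stage Generalized Deferred Acceptance (MS-GDA)}

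We now return to an arbitrary hereditary $F$ and any number of students.

\begin{mechanism}[MS-GDA]
While students remain on the master-list, perform stage $k=1,2,\dots$ as follows.
\begin{enumerate}
\item Let $Y^{<k}=Y^1\cup\dots\cup Y^{k-1}$ and
$F_k=\{\mu\in\mathbf{Z}_+^m\mid \mu+\nu(Y^{<k})\in F\}$.
\item Pick $d\ge1$ for which $F_k^d$ is \Mn-convex. Take the next $d$ students
off the list (or all, if fewer remain), and call this set $S_k$.
\item The \emph{$k$-th stage market} has students $S_k$, contracts $X_{S_k}$,
and constraints $F_k$. Run GDA in it with $G=F_k^d$, and let $Y^k$ be the
outcome.
\end{enumerate}
Output $Y=\bigcup_k Y^k$.
\end{mechanism}

The rule for picking $d$ is fixed in advance and may use the outcomes of earlier
stages. As in the argument of Kimura et al., it may not use the reports of
students still on the list. The following is the main result.

\begin{theorem}\label{thm:main}
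For every hereditary $F$ and every such rule, MS-GDA is well defined and
\begin{itemize}
\item[(i)] returns a feasible matching,
\item[(ii)] is weakly group strategyproof, and hence strategyproof,
\item[(iii)] is weakly nonwasteful, and
\item[(iv)] is ML-fair; indeed, a student can have generalized justified envy
only toward students of earlier stages.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Suppose that $Y^{<k}$ is a feasible matching, as it is for $k=1$. Then $F_k$
is hereditary. The value $d=1$ is always available: for $\mu=e_i$ and $\nu=e_j$
(possibly $j=0$), the exchange at $j$ just swaps the two vectors. For any
available $d$, the stage market satisfies (A). So $\nu(Y^k)\in F_k$, and
$Y^{<k}\cup Y^k$ is a feasible matching.

(ii) Suppose a coalition changes its reports, and let $k$ be the first stage of
the truthful run that contains one of its members. The two runs agree before
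stage $k$, so they have the same $F_k$, $d$, and $S_k$. By
Theorem~\ref{thm:gda-sp}, the members in $S_k$ cannot all gain.

(iii), (iv) Let $s\in S_k$ and $x\succ_s Y_s$. Lemma~\ref{lem:last}, applied in
the $k$-th stage market, says that
\[
Y^{<k}\cup Y^k_{>x}\cup\{x\}
\]
is infeasible in the original market. This set is contained in $Y+x$, which
gives (iii). It is also contained in $Y-y+x$ for every $y\in Y\setminus Y^{<k}$
with $w(y)<w(x)$, which gives (iv).
\end{proof}

We turn to the Pareto frontier.

\begin{theorem}\label{thm:frontier}
Let $F$ be hereditary and let $Y$ be the outcome of MS-GDA.
\begin{itemize}
\item[(i)] Each $Y^k$ is on the Pareto frontier of its stage market. If a
feasible matching $Y'$ weakly dominates $Y$, and $k$ is the first stage with
$Y'_{S_k}\ne Y^k$, then $\Ev(Y^k)=\emptyset\ne\Ev(Y'_{S_k})$ in the $k$-th stage
market.
\item[(ii)] $Y$ need not be on the Pareto frontier of the whole market, even if
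every stage takes as many students as possible.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Both claims follow from Theorem~\ref{thm:gda-pf}. For the second, note that
$Y'$ contains $Y^{<k}$, so $Y'_{S_k}$ is feasible in the stage market, where it
weakly dominates $Y^k$.

(ii) In Example~\ref{ex}, the largest first stage has $d=2$. Contract
$(s_1,c_1)$ is rejected in favor of $(s_2,c_3)$, which is then rejected in favor
of $(s_1,c_2)$. The family $F_2=\{e_0,e_4,2e_4\}$ is \Mn-convex, so the second
stage takes both remaining students. Compare the outcome $Y$ with the following
matching $Y'$:
\begin{align*}
Y&=\{(s_1,c_2),(s_3,c_4),(s_4,c_4)\},\\
Y'&=\{(s_1,c_1),(s_3,c_4),(s_4,c_4)\}.
\end{align*}
Here $Y'$ is feasible and weakly dominates $Y$. The only contract that a student
prefers to her assignment in $Y'$ is $(s_2,c_3)$. Adding it violates both
quotas. The first can be restored only by deleting $(s_1,c_1)$ from $Y'$, and
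the second only by deleting a contract at $c_4$. No single deletion does both,
so $\Ev(Y')=\emptyset\subseteq\Ev(Y)$.
\end{proof}

The example locates the gap in the proof of Theorem~9 of Kimura et al. That
proof carries the inclusion $\Ev(Y')\subseteq\Ev(Y)$ over from the whole market
to a stage market. But under $Y'$, student $s_2$ has generalized justified envy
toward $s_1$ in the first stage market, and loses it once the later students
fill $c_4$.

Finally, we recover the polynomial running time.

\begin{theorem}
If membership in the hereditary family $F$ and the rule for $d$ are computable
in polynomial time, then so is the outcome of MS-GDA.
\end{theorem}
\begin{proof}
There are at most $n$ stages, and stage $k$ has at most $|X_{S_k}|+1$ rounds.
This makes at most $|X|+n$ rounds, each of which sorts and scans at most $n$
offers.
\end{proof}

\section{Conclusions and Future Works}

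We derived the strategyproofness, weak nonwastefulness, and ML-fairness of
MS-GDA under hereditary constraints from two short lemmas, each about one round
of GDA. The argument also excludes manipulations in which every member of a
coalition strictly gains. The Pareto frontier property holds in every stage
market, but can fail in the whole market. It would be useful to determine for
which constraints and stage sizes it holds in the whole market as well.

\end{document}
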